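\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Cost of General Temporal Fairness Rules in Opportunistic Full-duplex Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In full-duplex (FD) cells, a threshold based strategy (TBS) is known to be optimal under long-term temporal fairness, and its utility can be approached when the demands are enforced over a long finite window. In this paper, the utility lost to an arbitrary fairness rule, that is, an arbitrary set of permitted schedules meeting the demands, is studied for known channel statistics. For memoryless channels with a density, the rules which preserve the long-term utility are characterized by an entropy condition. The remaining results concern regular channels, for which the TBS uses every transmission option and near-ties have linearly vanishing probability. It is shown that, for every rule and every window-length, the optimal total loss is within constant factors of the negative logarithm of the weighted probability that the TBS obeys the rule by chance. This holds even if the channel is modulated by an observed finite Markov chain with positive transition probabilities. As an application, under inequality demands with a nonzero threshold, fairness over every sliding window of length $s$ costs $\Theta(s^{-2/3})$ per time-slot, against $\Theta(\log s/s)$ for a single window. For regular memoryless channels, the best constants are determined, a low-complexity algorithm attaining the sliding-window order is given, and an integral test decides which bounds on the service lag can be enforced at finite total loss.
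\end{abstract}

\section{Introduction}
A full-duplex (FD) base station (BS) can serve an uplink (UL) user and a downlink (DL) user in the same time-slot. The value of a pair depends on both fading gains and on the interference between the two users, so much is gained by choosing pairs opportunistically. Temporal fairness limits this freedom by bounding the fraction of time-slots that each user receives in each direction.

Shahsavari, Shirani, Khojastepour and Erkip \cite{FD} studied this problem for memoryless channels. They showed that a threshold based strategy (TBS) attains the optimal long-term utility $U^*$ \cite[Thm.~3]{FD}, and that the optimal utility $U_s^*$ over a window of length $s$ tends to $U^*$ \cite[Thm.~4]{FD}. No rate is given, and only the totals at the end of the window are constrained. A delay-sensitive application may need more, such as fairness over every sliding window or a bound on the service lag. We ask which such requirements preserve $U^*$, and how much each of them costs.

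Threshold strategies go back to \cite{Liu}, and short-term fairness was considered in \cite{KR}. Non-orthogonal multiple access is treated in \cite{NOMA,ISIT}, where an $O(1/s)$ gap is obtained when all demands are slack. Sharper results for constraints on totals come from online linear programming. With independent continuous rewards, the optimal total loss is logarithmic under non-degeneracy conditions \cite{LiYe,Bray}, and degenerate problems are analyzed in \cite{JMZ,CW,Zhang}. For ergodic inputs, a square-root bound holds up to logarithms \cite{BLM}. Particular pathwise constraints have been studied in queueing \cite{BG}, linear bandits \cite{HAV} and conformal prediction \cite{MLiu}. To our knowledge, no earlier result determines the order of the loss for an arbitrary constraint. Our contributions are the following.
\begin{itemize}
\item For memoryless channels, and with no assumption beyond those of \cite{FD}, we give a necessary and sufficient condition for a sequence of fair rules to preserve $U^*$ (Theorem~\ref{th:free}).
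\item For regular channels (Definition~\ref{def:reg}), with or without Markov modulation, we determine the optimal loss of every fair rule up to factors which depend on neither the rule nor the window-length (Theorem~\ref{th:main}). This is the main result. In the memoryless case we also find the best constants (Theorem~\ref{th:sharp}).
\item For regular channels with at least one tight demand, we find the exact order of the loss for single and sliding windows (Theorem~\ref{th:win}). For memoryless channels and inequality demands, the sliding-window order is attained with $2n$ adaptive thresholds (Theorem~\ref{th:alg}).
\item For regular memoryless channels, we show that an eventual bound on the service lag has either arbitrarily small or infinite total cost, according to an integral test (Theorem~\ref{th:lil}).
\end{itemize}

Several tools are borrowed. Steering a random sequence into a set one coordinate at a time is Marton's method \cite{Marton}. The closest work in this direction is \cite{BEMN}, which characterizes optimal online transport from product measures and gives upper bounds for Gaussian sources. Log-partition formulas are exact for Gumbel rewards \cite{Rust} and for relative entropy control costs \cite{Todorov}. Theorem~\ref{th:sharp} is a short combination of these ideas. Theorem~\ref{th:main} needs a further argument, because the scheduler cannot steer the channel state.

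\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $x^t=(x_1,\dots,x_t)$, and $xv$ is the sequence $x$ followed by $v$. The Euclidean norm is $|\cdot|$. Entropy $H(\cdot)$ and relative entropy $D(\cdot\|\cdot)$ are in nats. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may change from line to line. They depend only on $n$, the channel, the demands and the thresholds.

\section{System Model}
The cell contains an FD BS and $n\ge2$ half-duplex users. As in \cite{FD}, the virtual users are $\V=\{\mathbf v_{i,j}: i,j\in\{0\}\cup[n],\ i\ne j\}$. Here $\mathbf v_{i,j}$ serves user $i$ in UL and user $j$ in DL, and the index $0$ leaves a direction idle. A user together with a direction is called a \emph{link}. The vector $a(v)\in\{0,1\}^{2n}$ marks the links served by $v$, so the feasible long-term shares form the polytope $\mathcal S_\infty=\operatorname{conv}a(\V)$. The differences $a(u)-a(v)$ include all unit vectors, and hence generate $\mathbb Z^{2n}$.

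\subsection{Channel Model}
\begin{Definition}[\bf Channel]
The state $(Z_t)_{t\ge0}$ is a stationary Markov chain on a finite set, with transition probabilities $p(y|z)>0$ for all $y,z$. Given the states, the performance vectors $R_t=(R_{v,t})_{v\in\V}$ are independent, and $R_t$ has a density $f_{Z_t}$ with finite mean. The channel is \emph{memoryless} if there is only one state.
\end{Definition}
The setting of \cite{FD} is the memoryless case with bounded performance values. The state can represent shadowing or blockage.

\subsection{Fairness Rules and System Utility}
A scheduler $Q$ knows the channel statistics. It chooses $Q_t\in\V$ as a possibly randomized function of $Z_0,\dots,Z_t$ and $R_1,\dots,R_t$. Its utility is $U_s^Q=\frac1s\E\sum_{t\le s}R_{Q_t,t}$.

The temporal demands form a box $\W=\prod_{\ell\in[2n]}[\underline w_\ell,\overline w_\ell]$. Throughout, we assume either that the performance values are bounded and $\W$ meets $\mathcal S_\infty$, or that $\W$ meets the interior of $\mathcal S_\infty$. For a schedule $x\in\V^s$, let $N(x)=\sum_ta(x_t)$.

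\begin{Definition}[\bf Rule]
A rule of length $s$ is a nonempty set $\A\subseteq\V^s$. It is \emph{fair} if $N(x)/s\in\W$ for all $x\in\A$. The supremum of $U_s^Q$ over schedulers with $P(Q^s\in\A)=1$ is denoted by $U^*(\A)$.
\end{Definition}
The quantity $U_s^*$ of \cite{FD} is $U^*(\mathsf B_s)$, where $\mathsf B_s=\{x\in\V^s:N(x)/s\in\W\}$ is the largest fair rule.

\subsection{Threshold Based Strategies}
The TBS with thresholds $\lambda\in\mathbb R^{2n}$ activates $X_t=\argmax_vM_{v,t}$, where $M_{v,t}=R_{v,t}+\lambda\cdot a(v)$. Ties have probability zero. Let $\pi$ be the law of $X_t$, let $\pi_z$ be its law given $Z_t=z$, and let $w=\E a(X_t)$. We use the following form of \cite[Thm.~3]{FD}, which is proved in Appendix~\ref{app:lem} for completeness.

\begin{Lemma}\label{lem:tbs}
There is a $\lambda$ such that $w\in\W$, with $w_\ell=\underline w_\ell$ if $\lambda_\ell>0$ and $w_\ell=\overline w_\ell$ if $\lambda_\ell<0$.
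\end{Lemma}

Fix such a $\lambda$ and put $U^*=\E R_{X_t,t}$. Define the \emph{deviation cost} and the \emph{surplus} by
\[
\Delta_{v,t}=M_{X_t,t}-M_{v,t}\ge0,\qquad \sigma(x)=\sum_\ell\lambda_\ell\big(N_\ell(x)-sw_\ell\big),\quad x\in\V^s .
\]
Substituting $R_{v,t}=M_{X_t,t}-\Delta_{v,t}-\lambda\cdot a(v)$ gives, for every scheduler,
\begin{equation}\label{eq:id}
s\,(U^*-U_s^Q)=\sum_{t\le s}\E\Delta_{Q_t,t}+\E\sigma(Q^s).
\end{equation}
If $N(x)/s\in\W$, every term of $\sigma(x)$ is nonnegative. Thus $U^*$ is the optimal long-term utility. Our object of study is the total loss
\[
L(\A)=s\big(U^*-U^*(\A)\big).
\]

\section{Rules which Preserve the Long-term Utility}
Let $\mathsf T_\epsilon^s$ be the set of schedules in $\V^s$ whose empirical distribution is within $\epsilon$ of $\pi$ in the $\ell_1$ norm. The next theorem says that fair rules are asymptotically free exactly when they retain the full entropy of the TBS.

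\begin{Theorem}\label{th:free}
Let the channel be memoryless, and let $\A_s\subseteq\V^s$ be fair rules, given for infinitely many $s$. Then $U^*(\A_s)\to U^*$ if and only if
\begin{equation}\label{eq:ent}
\liminf_{s\to\infty}\frac1s\log|\A_s\cap\mathsf T^s_\epsilon|\ge H(\pi)\qquad\text{for every }\epsilon>0 .
\end{equation}
The nonempty sets $\mathsf B_s$ satisfy \eqref{eq:ent}.
\end{Theorem}
Appendix~\ref{app:free} contains the proof. The last sentence recovers \cite[Thm.~4]{FD}.

\section{Utility Loss under General Fairness Rules}
\subsection{Regular Channels}
The size of the loss depends on how often the TBS is nearly indifferent between two virtual users. We omit the time index when a single time-slot is considered.

\begin{Definition}[\bf Regularity]\label{def:reg}
Let $\tau^z_{uv}(x)=P(X=u,\ \Delta_v\le x\mid Z=z)$ for $u\ne v$. The channel is \emph{regular} (at $\lambda$) if, for each state $z$:
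\begin{itemize}
\item[(i)] $\tau^z_{uv}(x)\le Cx$ for all $u\ne v$ and $x>0$;
\item[(ii)] the pairs $(u,v)$ with $\liminf_{x\downarrow0}\tau^z_{uv}(x)/x>0$ are the arcs of a strongly connected graph on $\V$.
\end{itemize}
\end{Definition}
Condition (ii) forces $\pi_z(v)>0$ for all $z,v$. A channel is regular at every $\lambda$ if each $f_z$ is continuous and positive on $(0,\infty)^\V$ and the differences $R_u-R_v$ have bounded densities. It is also regular if each $f_z$ is supported on $[0,M]^\V$, lies between positive constants there, and $\lambda\cdot(a(u)-a(v))<M$ for all $u,v$. In both cases the density is bounded below near a point at which all $M_v$ are equal, so every pair is an arc.

The least cost of making a single decision $Y$ with a prescribed law $q$ is
\[
G_z(q)=\min\big\{\E[\Delta_Y\mid Z=z]:\ Y\text{ has law }q\text{ given }Z=z\big\},
\]
where $Y$ is a randomized function of $R$. For a regular channel, let $\theta_-$ and $\theta_+$ be the infimum and supremum of $G_z(q)/D(q\|\pi_z)$ over all $z$ and $q\ne\pi_z$.

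\begin{Lemma}\label{lem:G}
The minimum defining $G_z$ is attained, and $G_z$ is convex and continuous with $G_z(\pi_z)=0$. If the channel is regular, then $0<\theta_-\le\theta_+<\infty$, and every scheduler satisfies
\begin{equation}\label{eq:margin}
P(Q_t\ne X_t)^2\le C\,\E\Delta_{Q_t,t}.
\end{equation}
\end{Lemma}
The lemma is proved in Appendix~\ref{app:lem}.

\subsection{Characterization of the Optimal Loss}
For $\theta>0$ define
\begin{equation}\label{eq:phi}
\Phi_\theta(\A)=-\theta\log\E\Big[\one_{\{X^s\in\A\}}e^{-\sigma(X^s)/\theta}\Big]
=\min_{\mu:\,\mu(\A)=1}\Big\{\theta D(\mu\|P_{X^s})+\E_\mu\sigma\Big\},
\end{equation}
where the second equality is the Gibbs variational formula. Write $\Phi=\Phi_1$. Under equality demands the surplus vanishes on fair rules, and then $\Phi(\A)=-\log P(X^s\in\A)$.

\begin{Theorem}\label{th:main}
For a regular channel there are constants $0<c\le C<\infty$ such that, for every $s$ and every fair rule $\A\subseteq\V^s$,
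\[
c\,\Phi(\A)\le L(\A)\le C\,\Phi(\A).
\]
\end{Theorem}
The proof is in Appendix~\ref{app:main}. There is no additive error, so the theorem is informative whether the loss is exponentially small or linear in $s$. It replaces a control problem by a probability estimate for the unmodified TBS.

The difficulty lies in the upper bound. Conditioning the TBS on $\A$ changes the law of the states, which no scheduler can do. Imitating a change of size $\epsilon$ by a direct coupling costs order $\epsilon$, whereas its relative entropy is of order $\epsilon^2$. We show that small changes can instead be ignored. A state affects the chance of obeying the rule only through later decisions, and those decisions can be biased at quadratic cost.

\subsection{Best Constants for Memoryless Channels}
\begin{Definition}[\bf Weighted TBS]
For a regular memoryless channel, a rule $\A\subseteq\V^s$ and a prefix $x\in\V^t$, let
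$h(x)=\E[\one_{\{X^s\in\A\}}e^{-\sigma(X^s)/\theta_+}\mid X^t=x]$. The weighted TBS activates
\[
Q_t=\argmax_{v\in\V}\big\{M_{v,t}+\theta_+\log h(Q^{t-1}v)\big\}.
\]
\end{Definition}
The augmented TBS of \cite{FD} is designed to discard the choices with $h=0$, and treats all others alike. The weighted TBS also responds to the size of $h$.

\begin{Theorem}\label{th:sharp}
Let the channel be regular and memoryless. For every rule $\A$, fair or not, the weighted TBS $Q$ obeys $\A$, and
\[
\Phi_{\theta_-}(\A)\le L(\A)\le s\,(U^*-U_s^Q)\le\Phi_{\theta_+}(\A).
\]
As bounds on $L$ over all rules, the first fails for every larger $\theta$, and the last fails for every smaller $\theta$. For fair rules, the loss of $Q$ is at most $(\theta_+/\theta_-)L(\A)$.
\end{Theorem}
See Appendix~\ref{app:sharp} for the proof.

\section{Applications to Temporal Fair Scheduling}
\subsection{Short-term Fairness Constraints}
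For $T$ a multiple of $s$, let $\mathsf S_{s,T}\subseteq\V^T$ consist of the schedules in which every $s$ consecutive time-slots meet the demands. The optimal sliding-window utility is $\widetilde U_s=\limsup_{T}U^*(\mathsf S_{s,T})$. Call a link \emph{rigid} if $\underline w_\ell=\overline w_\ell$.

\begin{Theorem}\label{th:win}
Let the channel be regular, and suppose $w_\ell\in\{\underline w_\ell,\overline w_\ell\}$ for at least one link. Let $s\to\infty$ through values for which $sw_\ell$ is an integer at every rigid link. Then:
\begin{center}
\begin{tabular}{lcc}\toprule
 & $U^*-U_s^*$ & $U^*-\widetilde U_s$\\\midrule
(a) some link is rigid & $\Theta(\log s/s)$ & $\Theta(1)$\\
(b) no link is rigid, $\lambda\ne0$ & $\Theta(\log s/s)$ & $\Theta(s^{-2/3})$\\
(c) no link is rigid, $\lambda=0$ & $\Theta(1/s)$ & $\Theta(1/s)$\\\bottomrule
\end{tabular}
\end{center}
\end{Theorem}
The proof is in Appendix~\ref{app:win}. For memoryless channels, the order $\log s/s$ is the one familiar from \cite{LiYe,Bray}, and we do not claim it as new. The exponent $2/3$ balances two costs. Keeping the lag below $B$ costs order $B^{-2}$ per time-slot, as in the tradeoff of \cite{BG}. Covering that lag in each window takes a surplus of order $B/s$ per time-slot.

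\subsection{A Practical Construction Algorithm}
Computing $h$ can be expensive for a general rule. For sliding windows it can be avoided. Let $B=\lfloor s^{1/3}\rfloor$ in case (b) and $B=\lfloor s^{1/2}\rfloor$ in case (c), and set
\begin{equation}\label{eq:b}
b_\ell=\frac{2B}{s}\big(\one_{\{w_\ell=\underline w_\ell\}}-\one_{\{w_\ell=\overline w_\ell\}}\big).
\end{equation}
Algorithm~\ref{alg} adapts the $2n$ thresholds to the lag $\xi$ relative to the target shares $w+b$. It uses $O(n^2)$ operations per time-slot.

\begin{algorithm}[h]
\caption{Lag-driven TBS with parameters $r$ and $K$}\label{alg}
\begin{algorithmic}[1]
\STATE $\xi=0$
\FOR{$t=1,2,\dots$}
\STATE $u=B^2-|\xi|^2$
\IF{$u\ge32B/r$}
\STATE $Q_t\in\argmax_v\{R_{v,t}+(\lambda-2K\xi/u)\cdot a(v)\}$
\ELSE
\STATE $Q_t\in\argmin_v\xi\cdot a(v)$
\ENDIF
\STATE $\xi=\xi+a(Q_t)-w-b$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{th:alg}
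Let the channel be regular and memoryless, and consider case (b) or (c) of Theorem~\ref{th:win}. There are constants $r,K$ such that, for all large $s$, Algorithm~\ref{alg} meets the demands on every interval of at least $s$ time-slots. For all $T\ge s$, its gap $U^*-U_T^Q$ is $O(s^{-2/3})$ in case (b) and $O(1/s)$ in case (c).
\end{Theorem}
The proof is in Appendix~\ref{app:alg}.

\subsection{Long-term Fairness Constraints}
The TBS gives no deterministic guarantee on the lag. For a positive nondecreasing function $\varphi$, consider the requirement
\begin{equation}\label{eq:env}
|N_\ell(Q^t)-tw_\ell|\le\varphi(t)\sqrt{w_\ell(1-w_\ell)\,t},\qquad\ell\in[2n].
\end{equation}
A scheduler can exceed $U^*$ at finite times by postponing fairness \cite{Rates}. To exclude this, we call $Q$ \emph{fair in the mean} if $\E N(Q^T)/T\in\W$ for all $T$. The TBS has this property.

\begin{Theorem}\label{th:lil}
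Let the channel be regular and memoryless, and let $I(\varphi)=\sum_{t\ge1}\frac{\varphi(t)}{t}e^{-\varphi(t)^2/2}$.
\begin{itemize}
\item[(a)] If $I(\varphi)<\infty$, then for every $\epsilon>0$ there are a deterministic time $t_0$ and a scheduler, fair in the mean, such that \eqref{eq:env} holds almost surely for all $t\ge t_0$, and $T(U^*-U_T^Q)\le\epsilon$ for all $T$.
\item[(b)] If $I(\varphi)=\infty$, then every scheduler that is fair in the mean, and with positive probability satisfies \eqref{eq:env} for all large $t$, has $T(U^*-U_T^Q)\to\infty$.
\end{itemize}
\end{Theorem}
The proof is in Appendix~\ref{app:lil}. For example, if $\varphi(t)=\sqrt{2\beta\log\log t}$ for large $t$, a finite total loss is possible exactly when $\beta>1$.

\section{Conclusion}
We have characterized the fair rules that preserve the long-term utility of a memoryless FD system. For regular channels, we have shown that the loss of any fair rule is determined, up to constants, by the weighted probability that the TBS obeys it. The quantitative results do not cover channels in which some virtual user is never selected, or in which rate truncation creates ties. Those cases, unknown statistics, and the dependence of the constants on $n$ remain to be studied.

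\appendices
\section{Proofs of Lemmas \ref{lem:tbs} and \ref{lem:G}}\label{app:lem}
\emph{Lemma \ref{lem:tbs}.} Let $F(q)$ be the maximum of $\E R_Y$ over single-slot decisions $Y$ with law $q$. The maximum is attained because randomized decision functions form a weak-$*$ compact set. Mixing decisions shows that $F$ is concave. A decision with law $q$ can be turned into one with law $q'$ by changing it with probability $\|q-q'\|_1/2$. Hence $F$ is continuous, and it is Lipschitz if $R$ is bounded.

Let $q^*$ maximize $F$ subject to $\sum_vq(v)a(v)\in\W$. A concave program with affine constraints and finite value has Lagrange multipliers if some feasible point lies in the relative interior of the objective's domain \cite[Thm.~28.2]{Rock}. This applies directly when $\W$ meets the interior of $\mathcal S_\infty$. When $R$ is bounded, it applies after extending $F$ to a Lipschitz concave function on $\mathbb R^\V$ and listing the simplex among the constraints. So there is a $\lambda$, satisfying complementary slackness at $q^*$, such that $q^*$ maximizes $F(q)+\lambda\cdot\sum_vq(v)a(v)$ over the simplex. The decision attaining $F(q^*)$ then maximizes $\E M_Y$. It therefore equals $X$ almost surely, and $q^*=\pi$. \hfill$\square$

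\emph{Lemma \ref{lem:G}.} Attainment, convexity and continuity follow as for $F$, and $Y=X$ gives $G_z(\pi_z)=0$.

By condition (i), $P(\min_{v\ne X}\Delta_v\le x)\le C_1x$ for some $C_1$. If $P(Y\ne X)=d$, then
\[
\E\Delta_Y\ge\int_0^\infty(d-C_1x)^+\,dx=\frac{d^2}{2C_1}.
\]
This is \eqref{eq:margin}. The same argument given $Z=z$ shows $G_z(q)\ge c|q-\pi_z|^2$. Since
\begin{equation}\label{eq:chi}
D(q\|\pi_z)\le\sum_v\frac{(q(v)-\pi_z(v))^2}{\pi_z(v)},
\end{equation}
we obtain $\theta_->0$.

Let $(u,v)$ be an arc in condition (ii), and let $e_v$ denote the unit mass at $v$. For small $x$, the event $\{X=u,\Delta_v\le Cx\}$ has conditional probability at least $x$. Switching to $v$ on a part of it of probability $x$ gives $G_z(\pi_z+x(e_v-e_u))\le Cx^2$. By routing mass along directed paths, we can write $q-\pi_z=\sum x_{uv}(e_v-e_u)$, where the sum is over arcs and $0\le x_{uv}\le\|q-\pi_z\|_1$. If there are $m$ arcs, $q$ is the average of the $m$ points $\pi_z+mx_{uv}(e_v-e_u)$. Convexity gives
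\begin{equation}\label{eq:quad}
G_z(q)\le C|q-\pi_z|^2
\end{equation}
near $\pi_z$, and hence everywhere, as $G_z$ is bounded. Pinsker's inequality gives $\theta_+<\infty$. \hfill$\square$

\section{Proof of Theorem \ref{th:free}}\label{app:free}
On a memoryless channel, any law $\mu$ on finite or infinite schedules can be realized by the greedy online transport of \cite{BEMN}. At time $t$, apply to $R_t$ the decision attaining $G(q_t)$, where $q_t=\mu(\cdot\mid Q^{t-1})$. The output has law $\mu$, and
\begin{equation}\label{eq:real}
\E\Delta_{Q_t,t}=\E G(q_t).
\end{equation}

\emph{Sufficiency.} Choose $\epsilon_s\to0$ so slowly that $\log|\A_s\cap\mathsf T^s_{\epsilon_s}|\ge sH(\pi)-o(s)$, and realize the uniform law on this set. Let $J$ be an independent uniform index in $[s]$. Then $\bar q=\E q_J$ is the mean empirical distribution, so $\bar q\to\pi$. By the chain rule for entropy,
\[
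\E D(q_J\|\bar q)=H(\bar q)-\E H(q_J)=H(\bar q)-\tfrac1s\log|\A_s\cap\mathsf T^s_{\epsilon_s}|\to0 .
\]
Thus $q_J\to\pi$ in probability, and $\E G(q_J)\to0$. The surplus is $O(s\epsilon_s)$, so \eqref{eq:id} gives $U^*(\A_s)\to U^*$.

\emph{Necessity.} Take schedulers that obey $\A_s$ and have $U_s^Q\to U^*$. Since $\sigma\ge0$, \eqref{eq:id} gives $\sum_t\E\Delta_{Q_t,t}=o(s)$. For every $x>0$,
\[
P(Q_t\ne X_t)\le P\big(\min_{v\ne X}\Delta_v\le x\big)+\E\Delta_{Q_t,t}/x .
\]
Ties have probability zero, so the expected number of disagreements is $o(s)$.

Fix $0<\eta<\min(\epsilon/3,1/2)$. For large $s$, with probability at least $1/2$, the sequence $X^s$ lies in $\mathsf T^s_\eta$ and differs from $Q^s$ in at most $\eta s$ places. In that event $Q^s\in\A_s\cap\mathsf T^s_\epsilon$. Each member of $\mathsf T^s_\eta$ has probability at most $e^{-s(H(\pi)-C\eta)}$. Counting Hamming balls gives
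\[
\tfrac12\le|\A_s\cap\mathsf T^s_\epsilon|\;e^{s(H_b(\eta)+\eta\log|\V|)}\,e^{-s(H(\pi)-C\eta)},
\]
where $H_b$ is the binary entropy. Let $s\to\infty$ and then $\eta\to0$ to obtain \eqref{eq:ent}.

\emph{The rules $\mathsf B_s$.} If $\mathsf B_s$ is nonempty, the system
\[
k\ge0,\qquad\sum_vk_v=s,\qquad\lceil s\underline w_\ell\rceil\le\sum_vk_va_\ell(v)\le\lfloor s\overline w_\ell\rfloor
\]
is consistent, and $s\pi$ violates each inequality by at most one. By Hoffman's bound \cite{Hoffman}, the distance to the solution set of a consistent linear system is at most the largest violation times a constant depending only on the matrix. So there is a real solution within $O(1)$ of $s\pi$. The system describes a flow from UL indices to DL indices with integer bounds. By flow integrality, the coordinates can be rounded up or down to give an integer solution $k$. All $e^{sH(\pi)-o(s)}$ schedules with counts $k$ lie in $\mathsf B_s$, which proves \eqref{eq:ent}. \hfill$\square$

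\section{Proof of Theorem \ref{th:main}}\label{app:main}
\subsection{Lower Bound}
Let $Q$ obey $\A$, and let $q_t$ be the law of $Q_t$ given $Z_0,\dots,Z_t$ and $Q^{t-1}$. Given these variables, $R_t$ has density $f_{Z_t}$. Hence $\E\Delta_{Q_t,t}\ge\theta_-\E D(q_t\|\pi_{Z_t})$. The states have the same transition law under $Q$ and under the TBS. The chain rule and data processing therefore give
\begin{equation}\label{eq:low}
\sum_{t\le s}\E\Delta_{Q_t,t}\ge\theta_-D\big(P_{Z_0,Z^s,Q^s}\|P_{Z_0,Z^s,X^s}\big)\ge\theta_-D(P_{Q^s}\|P_{X^s}).
\end{equation}
By \eqref{eq:id} and \eqref{eq:phi}, $L(\A)\ge\Phi_{\theta_-}(\A)$ for every rule. For a fair rule $\sigma\ge0$, so $\Phi_{\theta_-}(\A)\ge\min(\theta_-,1)\Phi(\A)$.

\subsection{Upper Bound}
Let $\gamma\in(0,1/2]$ be a lower bound on all $p(y|z)$ and all $\pi_y(v)$. Put $\kappa=3/\gamma^3$ and $\delta_0=\gamma^4/3$.

\emph{Step 1: the potential.} Let $\omega(x)=\one_{\{x\in\A\}}e^{-\sigma(x)}\in[0,1]$. For $x\in\V^t$ define
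\[
h(x,z)=\E[\omega(xX_{t+1}\cdots X_s)\mid Z_t=z].
\]
For $t<s$,
\begin{equation}\label{eq:rec}
h(x,z)=\sum_{y,v}p(y|z)\,\pi_y(v)\,h(xv,y).
\end{equation}
Call $x$ \emph{viable} if it is a prefix of a member of $\A$. Then $h(x,z)>0$ for all $z$; otherwise $h(x,z)=0$ for all $z$. For viable $x$ set
\[
\rho(x)=\max_{z,z'}\log\frac{h(x,z)}{h(x,z')},\qquad
\Psi(x,z)=\log h(x,z)+\frac{\min(\rho(x),\delta_0)^2}{4\gamma}.
\]
For $x\in\A$ we have $\Psi(x,z)=-\sigma(x)$. We claim that, at the empty prefix,
\begin{equation}\label{eq:init}
-\E\Psi(\emptyset,Z_0)\le-\E\log h(\emptyset,Z_0)\le C\Phi,\qquad\text{where }\Phi=\Phi(\A).
\end{equation}
Indeed, $\E h(\emptyset,Z_0)=e^{-\Phi}$, and every state has stationary probability at least $\gamma$. If $\Phi\le\gamma/2$, then $1-h(\emptyset,z)\le\Phi/\gamma\le1/2$, so $-\log h(\emptyset,z)\le2\Phi/\gamma$. If $\Phi>\gamma/2$, then \eqref{eq:rec} gives $h(\emptyset,z)\ge\gamma e^{-\Phi}$, so $-\log h(\emptyset,z)\le\Phi+\log(1/\gamma)\le C\Phi$.

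\emph{Step 2: the scheduler.} The scheduler keeps an auxiliary state $\widehat Z_t$, with $\widehat Z_0=Z_0$. At time $t$, let $x=Q^{t-1}$ and $z=\widehat Z_{t-1}$. Put
\[
g(v,y)=\log h(xv,y),\qquad\delta=\max g-\min g\in[0,\infty].
\]
If $\delta>\delta_0$, the time-slot is \emph{forced}, and $(Q_t,\widehat Z_t)$ is set to a maximizer of $g$.

Otherwise the time-slot is \emph{ordinary}. Let
\[
d=\max_{y,v,v'}\big(g(v,y)-g(v',y)\big)\le\delta_0,
\]
attained at $(y^*,v^+,v^-)$. Let $q_y=\pi_y$ for $y\ne y^*$, and obtain $q_{y^*}$ from $\pi_{y^*}$ by moving mass $\kappa d$ from $v^-$ to $v^+$. This is possible because $\kappa d\le\gamma$. After seeing $Z_t$, and without using $R_t$, the scheduler draws $\widehat Z_t$ so that $(Z_t,\widehat Z_t)$ is a maximal coupling of $p(\cdot|Z_{t-1})$ and $p(\cdot|z)$. If $\widehat Z_t=Z_t=y$, it applies the decision attaining $G_y(q_y)$. If $\widehat Z_t\ne Z_t$, it draws $Q_t$ from $q_{\widehat Z_t}$ without using $R_t$. Thus, given the past, $(\widehat Z_t,Q_t)$ has law $p(y|z)q_y(v)$.

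Both kinds of time-slot preserve viability, so $Q^s\in\A$.

\emph{Step 3: forced time-slots.} Every weight in \eqref{eq:rec} is at least $\gamma^2$. Hence
\[
h(x,z)\le e^{\max g}\big(1-\gamma^2(1-e^{-\delta_0})\big),
\]
and $\log h$ increases by at least $\gamma^2\delta_0/2$. The second term of $\Psi$ decreases by at most $\delta_0^2/(4\gamma)\le\gamma^2\delta_0/4$. So $\Psi$ increases by at least $\gamma^2\delta_0/4$.

\emph{Step 4: ordinary time-slots.} Let $\rho_0=\min_v\rho(xv)$, attained at $v_0$, and put $g_0(y)=g(v_0,y)$. Since $|g(v,y)-g_0(y)|\le d$, we have $\delta\le\rho_0+2d$. For the same reason, for every state $z'$, the number $\log h(x,z')$ is within $d$ of $\log\sum_yp(y|z')e^{g_0(y)}$. By Jensen's inequality, the latter lies in $[\min g_0+\gamma\rho_0,\ \max g_0]$. Therefore $\rho(x)\le(1-\gamma)\rho_0+2d$, and convexity of the square gives
\[
\rho(x)^2\le(1-\gamma)\rho_0^2+4d^2/\gamma .
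\]
Also $\rho_0\le\rho(xv)\le\delta_0$ for every $v$. Whichever $v$ is chosen, the second term of $\Psi$ thus increases by at least
\begin{equation}\label{eq:g1}
\rho_0^2/4-d^2/\gamma^2 .
\end{equation}
Next, \eqref{eq:rec} and Hoeffding's lemma give
\[
\log h(x,z)-\sum_{y,v}p(y|z)\pi_y(v)g(v,y)\le\delta^2/8\le\rho_0^2/4+d^2 .
\]
Replacing $\pi_y$ by $q_y$ raises the sum by $p(y^*|z)\kappa d^2\ge3d^2/\gamma^2$. So the expected increase of $\log h$ is at least
\begin{equation}\label{eq:g2}
3d^2/\gamma^2-\rho_0^2/4-d^2 .
\end{equation}
Adding \eqref{eq:g1} and \eqref{eq:g2}, the expected increase of $\Psi$, given the past, is at least $d^2$.

\emph{Step 5: the loss.} Let $J$ be the number of forced time-slots, and let $S$ be the sum of $d^2$ over ordinary ones. Summing Steps 3 and 4 over time and using \eqref{eq:init} yields
\begin{equation}\label{eq:budget}
\E\sigma(Q^s)+\E S+\frac{\gamma^2\delta_0}{4}\E J\le C\Phi .
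\end{equation}
An ordinary time-slot keeps equal states equal, and merges unequal states with probability at least $\gamma$. Thus $m_t=P(\widehat Z_t\ne Z_t)$ satisfies $m_0=0$ and $m_t\le(1-\gamma)m_{t-1}+P(t\text{ is forced})$. It follows that $\sum_tm_t\le\E J/\gamma$.

By \eqref{eq:quad}, an ordinary time-slot with $\widehat Z_t=Z_t$ has conditional expected deviation cost at most $Cd^2$. Any other time-slot has conditional expected cost at most $\max_y\E[\max_v\Delta_v\mid Z=y]<\infty$, since its kind is determined without using $R_t$. Hence $\sum_t\E\Delta_{Q_t,t}\le C(\E S+\E J)$. All terms in \eqref{eq:budget} are nonnegative, so \eqref{eq:id} gives $L(\A)\le C\Phi$. \hfill$\square$

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
The lower bound was proved after \eqref{eq:low}. For the upper bound, write $\theta=\theta_+$ and suppose $h(x)>0$. Then $q(v)=\pi(v)h(xv)/h(x)$ is a probability distribution. The weighted TBS minimizes $\Delta_v-\theta\log h(xv)$, so it keeps $h$ positive and obeys $\A$. Comparing it with the decision attaining $G(q)$ gives
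\[
\E\min_v\{\Delta_v-\theta\log h(xv)\}\le\theta D(q\|\pi)-\theta\sum_vq(v)\log h(xv)=-\theta\log h(x).
\]
Sum over time and use $-\theta\log h(Q^s)=\sigma(Q^s)$. The right side of \eqref{eq:id} is then at most $-\theta\log h(\emptyset)=\Phi_{\theta_+}(\A)$. For fair rules, \eqref{eq:phi} gives $\Phi_{\theta_+}\le(\theta_+/\theta_-)\Phi_{\theta_-}$.

For optimality, let $q\ne\pi$ be rational, and let $\A$ consist of all schedules with empirical distribution $q$. The surplus is a constant $\sigma_0$ on $\A$, and Stirling's formula gives $\Phi_\theta(\A)=\sigma_0+\theta sD(q\|\pi)+o(s)$ for every $\theta$. Convexity of $G$ gives $L(\A)\ge\sigma_0+sG(q)$. The sufficiency argument of Appendix~\ref{app:free}, with $q$ in place of $\pi$, gives $L(\A)\le\sigma_0+sG(q)+o(s)$. So an inequality between $L$ and $\Phi_\theta$ for all rules implies the same inequality between $G(q)$ and $\theta D(q\|\pi)$. By continuity this extends to all $q$, which proves the claim. \hfill$\square$

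\section{Proof of Theorem \ref{th:win}}\label{app:win}
Let $\gamma$ be as in Appendix~\ref{app:main}. The pair $(Z_t,X_t)$ is a finite Markov chain with positive transition probabilities. Hence $N(X^t)-tw$ has variance $O(t)$ and, from every initial state, converges to a Brownian motion under diffusive scaling \cite{Bill}. The limiting covariance is nonsingular, because given the states the vectors $a(X_t)$ are independent with covariance at least $c$ times the identity.

\subsection{A Single Window}
Let $k$ be the number of links which are rigid or have $\lambda_\ell\ne0$, and call these links \emph{pinned}. We show that
\begin{equation}\label{eq:llt}
\Phi(\mathsf B_s)=\tfrac k2\log s+O(1).
\end{equation}
Each $\pi_z$ is a mixture in which the uniform law on $\V$ has weight $\gamma$. So we may mark the time-slots independently with probability $\gamma$ and draw $X_t$ uniformly in the marked ones. Condition on the states, the marks and the unmarked decisions. Then $N(X^s)$ is a constant plus a sum of $m$ independent, identically distributed vectors. Here $m\ge\gamma s/2$ except with exponentially small probability.

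We use the local limit theorem \cite[\S22]{BR}. For a bounded step distribution with mean $\nu$ whose differences generate $\mathbb Z^j$, it states that $m^{j/2}P(S_m=y)-\phi((y-m\nu)/\sqrt m)\to0$ uniformly in $y\in\mathbb Z^j$, where $S_m$ is the sum and $\phi$ is a nondegenerate Gaussian density.

Applied to the pinned coordinates, it shows that they take any given value with probability $O(s^{-k/2})$. The sum of $e^{-\sigma}$ over their permitted values is bounded by a product of convergent geometric series. Thus $e^{-\Phi(\mathsf B_s)}\le Cs^{-k/2}$.

Conversely, by Chebyshev's inequality, the conditional mean of $N(X^s)$ is within $C\sqrt s$ of $sw$ with probability at least $3/4$. Hence $P(N(X^s)=y)\ge cs^{-n}$ for all integer $y$ with $\|y-sw\|_\infty\le\sqrt s$. Set each pinned coordinate to the permitted integer nearest to $sw_\ell$, so that $\sigma\le\|\lambda\|_1$. Each other coordinate has at least $\sqrt s/2$ permitted values in this range. Thus $e^{-\Phi(\mathsf B_s)}\ge cs^{-n}s^{(2n-k)/2}$, which proves \eqref{eq:llt}.

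In cases (a) and (b), $k\ge1$. In case (c), $k=0$, and the TBS violates a tight demand with probability tending to $1/2$, so $\Phi(\mathsf B_s)=\Theta(1)$. Theorem~\ref{th:main} now gives the first column.

\subsection{Sliding Windows: Upper Bounds}
In case (a), the periodic repetition of a member of $\mathsf B_s$ is permitted and has gap $O(1)$.

In cases (b) and (c), take $B$ and $b$ as in \eqref{eq:b}, and note that $B|b|=O(1)$. Let $\A$ be the set of $x\in\V^T$ such that
\begin{equation}\label{eq:tube}
|N(x^t)-t(w+b)|\le B\qquad\text{for all }t\le T .
\end{equation}
On any interval of at least $s$ time-slots, the share of link $\ell$ is then within $2B/s$ of $w_\ell+b_\ell$. For large $s$, this share lies in $[\underline w_\ell,\overline w_\ell]$. So $\A\subseteq\mathsf S_{s,T}$. Moreover, $\sigma\le|\lambda|(B+T|b|)$ on $\A$.

Suppose the lag $N(X^t)-t(w+b)$ has norm at most $B/2$. With probability at least $c$, whatever the state, its norm stays below $B$ for the next $B^2$ time-slots and ends below $B/2$. This follows for large $B$ from the Brownian limit, because the rescaled starting point and drift range over compact sets. Hence $P(X^T\in\A)\ge c^{\lceil T/B^2\rceil}$. Theorem~\ref{th:main} gives
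\[
U^*-\widetilde U_s\le C\big(B^{-2}+|\lambda|B/s\big),
\]
which has the stated order in both cases.

\subsection{Sliding Windows: Lower Bounds}
Let $Q$ obey $\mathsf S_{s,T}$, which is a fair rule. Put $\epsilon=U^*-U_T^Q$ and $d_t=P(Q_t\ne X_t)$. By \eqref{eq:id}, \eqref{eq:margin} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:two}
\sum_{t\le T}d_t\le CT\sqrt\epsilon,\qquad\E\sigma(Q^T)\le T\epsilon .
\end{equation}

\emph{Case (a).} A rigid link has $a_\ell(Q_t)=a_\ell(Q_{t-s})$ for $t>s$. Given the past, $a_\ell(X_t)$ takes each value with probability at least $\gamma$. So $d_t\ge\gamma$ for $t>s$, and $\epsilon\ge c$ for $T\ge2s$.

\emph{Case (c).} In each block of $s$ time-slots, the central limit theorem shows that the TBS misses a tight demand by at least $c\sqrt s$ activations in expectation. The scheduler $Q$ meets that demand. So $\sum_td_t\ge cT/\sqrt s$, and $\epsilon\ge c/s$.

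\emph{Case (b).} Suppose $\lambda_\ell>0$. If $\lambda_\ell<0$, use $1-a_\ell$, $1-w_\ell$ and $|\lambda_\ell|$ instead. For $t\ge s$, let $Y_t=\sum_{j=t-s+1}^ta_\ell(Q_j)-sw_\ell\ge0$. Each time-slot belongs to at most $s$ windows, so
\begin{equation}\label{eq:slack}
\sum_{t=s}^T\E Y_t\le s\,\E\big[N_\ell(Q^T)-Tw_\ell\big]+s^2\le sT\epsilon/\lambda_\ell+s^2 .
\end{equation}
Let $m=\lceil s^{2/3}\rceil\le s$. For $s\le t\le T-m$,
\[
Y_{t+m}-Y_t=\sum_{j=t+1}^{t+m}a_\ell(Q_j)-J_t,\qquad J_t=\sum_{j=t+1}^{t+m}a_\ell(Q_{j-s}),
\]
and $J_t$ is known at time $t$. Condition on the past at time $t$ and on all states. Then $S=\sum_{j=t+1}^{t+m}a_\ell(X_j)$ is a sum of independent Bernoulli variables with parameters in $[\gamma,1-\gamma]$. For a conditionally independent copy $S'$, the difference $S-S'$ has second moment at least $cm$ and fourth moment at most $Cm^2$. H\"older's inequality in the form
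\begin{equation}\label{eq:holder}
\E|\zeta|\ge(\E\zeta^2)^{3/2}/(\E\zeta^4)^{1/2}
\end{equation}
gives $\E|S-J_t|\ge\frac12\E|S-S'|\ge c\sqrt m$. Consequently,
\[
c\sqrt m\le\E Y_t+\E Y_{t+m}+\sum_{j=t+1}^{t+m}d_j .
\]
Average over $t$ and use \eqref{eq:two} and \eqref{eq:slack}. For all large $T$, this gives $c\sqrt m\le s\epsilon+m\sqrt\epsilon$. Hence $\epsilon\ge c\min(\sqrt m/s,\,1/m)\ge cs^{-2/3}$. \hfill$\square$

\section{Proof of Theorem \ref{th:alg}}\label{app:alg}
The distribution $\pi$ is positive, and $a(\V)$ affinely spans $\mathbb R^{2n}$. By \eqref{eq:quad}, there are $r\in(0,1]$ and $C_0$ such that, for each $|y|\le r$, some decision $Y$ satisfies
\begin{equation}\label{eq:shift}
\E a(Y)=w+y,\qquad\E\Delta_Y\le C_0|y|^2 .
\end{equation}
Choose $K\ge64C_0$ with $K\log(1+r^2/128)\ge\E\max_v\Delta_v$. Let $s$ be so large that $B\ge64/r$ and $|b|\le r/2$. Then $w+b\in\mathcal S_\infty$, so $|a(v)-w-b|\le2$ for all $v$.

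Assume $u>0$. Activating $v$ replaces $u$ by $u-\eta_v$, where
\[
\eta_v=2\xi\cdot(a(v)-w-b)+|a(v)-w-b|^2,\qquad|\eta_v|\le4|\xi|+4 .
\]
We show that $u-\eta_{Q_t}>0$ and that, given the past,
\begin{equation}\label{eq:drift}
\E\big[\Delta_{Q_t,t}-K\log(1-\eta_{Q_t}/u)\big]\le C/B^2 .
\end{equation}

Suppose $u\ge32B/r$. Then $|\eta_v|\le u/4$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the bracket in \eqref{eq:drift} is at most
\[
\Delta_{Q_t,t}+\frac{2K}{u}\,\xi\cdot(a(Q_t)-w)+\frac{K\beta}{u}+\frac{32K|\xi|^2}{u^2},\qquad\beta=2B|b|+5=O(1).
\]
The algorithm minimizes the sum of the first two terms. By \eqref{eq:shift} with $y=-32\xi/u$, that sum has expectation at most $(1024C_0-64K)|\xi|^2/u^2\le-48K|\xi|^2/u^2$. The left side of \eqref{eq:drift} is therefore at most $K(\beta/u-16|\xi|^2/u^2)$. If $|\xi|^2\le B^2/2$, this is at most $2K\beta/B^2$. Otherwise it is at most $K(\beta/u-8B^2/u^2)\le K\beta^2/(32B^2)$.

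Suppose $u<32B/r$. Then $|\xi|\ge B/2$. By \eqref{eq:shift}, $\min_v\xi\cdot(a(v)-w)\le-r|\xi|$, so $\eta_{Q_t}\le-r|\xi|+4\le-rB/4$. Thus $u$ grows by a factor of at least $1+r^2/128$, and the left side of \eqref{eq:drift} is nonpositive.

Since $u$ stays positive, \eqref{eq:tube} holds for all $t$, which gives the fairness claim. Since $u$ starts at its maximum $B^2$, summing \eqref{eq:drift} gives $\sum_{t\le T}\E\Delta_{Q_t,t}\le CT/B^2$. Finally, $\sigma\le|\lambda|(B+T|b|)$, so \eqref{eq:id} gives $U^*-U_T^Q\le C(B^{-2}+|\lambda|B/s)$ for $T\ge s$. \hfill$\square$

\section{Proof of Theorem \ref{th:lil}}\label{app:lil}
We use Feller's integral test \cite{Feller}. For sums $S_t$ of bounded, independent, identically distributed variables with mean zero and variance one, $S_t>\varphi(t)\sqrt t$ occurs infinitely often with probability zero if $I(\varphi)<\infty$, and with probability one otherwise.

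\emph{Part (b).} Fairness in the mean gives $\E\sigma(Q^T)\ge0$. By \eqref{eq:id} and \eqref{eq:low}, $T(U^*-U_T^Q)\ge\theta_-D(P_{Q^T}\|P_{X^T})$, and the right side is nondecreasing in $T$. If it were bounded, the likelihood ratios would be uniformly integrable. The law of $(Q_t)_{t\ge1}$ would then be absolutely continuous with respect to that of $(X_t)_{t\ge1}$. By Feller's test, $Q$ would almost surely violate \eqref{eq:env} infinitely often, a contradiction.

\emph{Part (a).} Put $\epsilon'=\epsilon/\theta_+$ and $c_0=(3+1/\gamma)^{-1/2}$, where $\gamma=\min_v\pi(v)$. Choose $\beta\in(0,1)$ so small that, with $\delta=(\beta c_0/2)^2$,
\[
\frac{1+\beta}{(1-\beta)(1-\delta)}\le e^{\epsilon'} .
\]
Let $\mathcal E$ be the event that the TBS satisfies \eqref{eq:env} for all $t\ge t_0$. By Feller's test, applied to each link and each sign, we can choose $t_0$ with $P(\mathcal E)\ge1-\delta$.

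Conditioning on $\mathcal E$ might bias the shares, so we seek a density which preserves all marginals. Let $\mathcal K$ be the set of functions $g$ of $(X_t)_{t\ge1}$ with $0\le g\le e^{\epsilon'}\one_{\mathcal E}$ and $\E g=1$. This set is convex and weakly compact in $L^2$.

Consider any sum $S=\sum_{t\le T}\psi_t(X_t)$ with centered terms. Since $\max_v\psi_t(v)^2\le\E\psi_t(X_t)^2/\gamma$, we have $\E S^4\le(3+1/\gamma)(\E S^2)^2$. By \eqref{eq:holder}, $\E|S|\ge c_0\|S\|_2$. Hence
\[
\E\big[\one_{\mathcal E}(1+\beta\operatorname{sign}S)\,S\big]\ge\beta\E|S|-2\E\big[|S|\one_{\mathcal E^c}\big]\ge(\beta c_0-2\sqrt\delta)\|S\|_2=0 .
\]
After normalization, $\one_{\mathcal E}(1+\beta\operatorname{sign}S)$ belongs to $\mathcal K$. So for every such $S$, some $g\in\mathcal K$ has $\E[gS]\ge0$.

It follows that no hyperplane strictly separates the origin from the compact convex set
\[
\Big\{\big(\E[g\,(\one_{\{X_t=v\}}-\pi(v))]\big)_{t\le T,\,v\in\V}:\ g\in\mathcal K\Big\},
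\]
so this set contains the origin. By weak compactness, a single $g\in\mathcal K$ works for all $T$.

Let $\mu$ be the law on infinite schedules with density $g$. It is concentrated on $\mathcal E$, and all its one-slot marginals equal $\pi$. Its first $T$ coordinates have relative entropy at most $\epsilon'$ with respect to $P_{X^T}$, since $g\le e^{\epsilon'}$. Realize $\mu$ as in \eqref{eq:real}. The resulting scheduler satisfies \eqref{eq:env} from time $t_0$ on, is fair in the mean, and has $\E\sigma(Q^T)=0$. By \eqref{eq:id} and the chain rule,
\[
T(U^*-U_T^Q)=\sum_{t\le T}\E G(q_t)\le\theta_+\sum_{t\le T}\E D(q_t\|\pi)\le\theta_+\epsilon'=\epsilon
\]
for every $T$. \hfill$\square$

\end{document}
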